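# Periodicity and Neural Network Identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\tanh$ nonlinearity has a symmetry that is invisible on the real line: it is periodic in the imaginary direction. We ask whether periodicity by itself makes deep neural networks identifiable. Vlačić and Bölcskei reduced identifiability up to affine symmetries to their null-net condition, and verified this condition for "$\tanh$-type" nonlinearities, whose poles are simple and lie on a lattice. We show that the condition holds for every periodic meromorphic nonlinearity of finite order with a bounded number of poles per unit disk. The poles may have any orders, need not lie on a lattice, and may be absent altogether. In particular, every periodic entire nonlinearity of finite order is covered. The result applies to all architectures and requires no genericity. It becomes false if either periodicity or finite order is dropped. The proof rests on an extension of Borel's theorem on sums of exponentials, in which the exponential function is replaced by arbitrary periodic functions of the above kind.

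## I. Introduction

### A. Background and previous work

The identifiability problem asks how the neural networks realizing a given function are related to each other. For single-layer networks, it was treated by Sussmann [1] and by Albertini, Sontag, and Maillot [2]. Fefferman [3] solved it for generic fully connected deep $\tanh$ networks by examining the singularities of their analytic continuations. Vlačić and Bölcskei removed the genericity and connectivity assumptions, first for a specially constructed family of sigmoidal nonlinearities [4], and then within a general theory [5].

The theory in [5] singles out one source of nonuniqueness, the *affine symmetries* of a nonlinearity $\sigma$. These are the linear relations among $\mathbf 1$ and the functions $\sigma(\beta\,\cdot+\gamma)$. They account for all nonuniqueness precisely when $\sigma$ satisfies the *null-net condition*. This condition is established in [5] for meromorphic nonlinearities that have infinitely many poles, all simple, and satisfy two "alignment conditions". The alignment conditions are in turn verified for the class $\Sigma_{a,b}$ of functions
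$$C+\sum_{k\in\mathbb Z}c_k\big[\operatorname{sgn}(k)+\tanh(\pi b^{-1}(\,\cdot-ka))\big],\qquad c_k=O(e^{\pi a'|k|/b}),\quad 0<a'<a.\tag{1}$$
It is remarked in [5] that the method also adapts to bounded rational functions of $e^t$ with simple poles.

Subsequent work has studied generic analytic nonlinearities on bounded parameter sets [6], sufficiently general polynomial nonlinearities [7], the ReLU, for which affine symmetries do not suffice [8], and the rank of the realization map of $\tanh$ networks [9]. Identifiability for broad classes of nonlinearities is listed as open in [10, Sec. 5.1]. We know of no earlier criterion for the null-net condition that applies to nonlinearities both with and without poles.

### B. Periodicity as a hidden symmetry

The treatment of $\Sigma_{a,b}$ in [5] uses four features of (1): the period $ib$, the lattice containing the poles, the simplicity of the poles, and the bound on the $c_k$. The first of these, $\sigma(t+ib)-\sigma(t)=0$, has the form of an affine symmetry, except that the shift is not real. It therefore causes no nonuniqueness. This suggests the following question.

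*Does a period, real or complex, by itself imply the null-net condition?*

Two examples indicate what can be hoped for. The SiLU nonlinearity $\sigma(t)=t/(1+e^{-t})$ has order of growth one and simple poles along an arithmetic sequence, just as $\tanh$ does, but it is not periodic. The familiar relation $\sigma(t)-\sigma(-t)=t$ gives
$$\sigma\big(\sigma(t)-\sigma(-t)\big)-\sigma(t)=0.\tag{2}$$
Next, $\sigma(t)=\sin t+\cos(\sin t)$ is periodic and entire, but of infinite order. Setting $u=\frac12(\sigma(t)-\sigma(t+\pi))=\sin t$, we find
$$\sigma(u+\tfrac\pi2)-\sigma(u+\tfrac{3\pi}2)-\sigma(t)-\sigma(t+\pi)=0.\tag{3}$$
Both (2) and (3) describe layered networks with zero output. In each of their layers, the affine copies of $\sigma$ involved are linearly independent together with $\mathbf 1$, so no affine symmetry explains the vanishing.

The geometry of the poles is thus not enough, and some restriction on growth is necessary. We will see that, given finite order and a mild condition on the density of the poles, the answer is affirmative.

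### C. Formalizing the question

We recall the notions we need from [5]. A *nonlinearity* is a continuous non-affine function $\sigma:\mathbb R\to\mathbb R$.

**Definition 1** (Networks and their maps). A *general feed-forward neural network* (GFNN) is a finite directed acyclic graph with nonzero real weights $\omega_{uv}$ on its edges $(v,u)$ and real biases $\theta_u$ at its non-input nodes. The *input nodes* $V_{\rm in}$ are the nodes without parents, and they realize the coordinate functions on $\mathbb R^{V_{\rm in}}$. Every other node realizes
$$\langle u\rangle=\sigma\Big(\sum_{v\in{\rm par}(u)}\omega_{uv}\langle v\rangle+\theta_u\Big).$$
Each coordinate of the network's map is an affine combination of the maps of designated non-input nodes, the *output nodes*. The *level* of a node is the length of the longest path ending in it, and the *depth* is the largest level. The network is *layered* if every edge raises the level by one.

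**Definition 2** (Irreducibility and regularity). A set $U$ of non-input nodes is *parallel* if its elements have a common parent set $P$, and $\omega_{uv}=\beta_u\kappa_v$ for $u\in U$, $v\in P$, and some real $\beta_u,\kappa_v$. A GFNN is *irreducible* if, for every parallel set $U$, the functions $\mathbf 1$ and $\sigma(\beta_u\cdot+\theta_u)$, $u\in U$, are linearly independent. It is *regular* if, in addition, every non-input node is an output node or an ancestor of one, and every output node enters the network's map with a nonzero coefficient.

A minimal linear dependency of this form is an affine symmetry, so Definition 2 agrees with its counterpart in [5].

**Definition 3** (Null-net condition). The nonlinearity $\sigma$ satisfies the *general* (respectively *layered*) *null-net condition* on $V_{\rm in}$ if every regular (respectively regular layered) GFNN with input set $V_{\rm in}$ and identically zero scalar output consists of input nodes only.

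By the null-net theorems [5, Thms. 1, 2], this condition holds if and only if any two regular (respectively regular layered) GFNNs with input set $V_{\rm in}$ and the same map are *$\sigma$-isomorphic*. The latter means that one arises from the other by finitely many substitutions of affine symmetries.

## II. Identifiability for periodic nonlinearities

### A. The class $\mathcal P$

**Definition 4.** The class $\mathcal P$ consists of the meromorphic functions $f$ on $\mathbb C$ such that

- (P1) $f$ has a period in $\mathbb C\setminus\{0\}$,
- (P2) $f$ has finite order, and
- (P3) the number of distinct poles of $f$ in a disk of radius $1$ is bounded independently of the disk.

For entire $f$, Condition (P3) is vacuous, and (P2) says that $|f(w)|\le C\exp(|w|^p)$ for some $C$ and $p$.

**Theorem 1.** *Let $\sigma\in\mathcal P$ be non-constant with $\sigma(\mathbb R)\subset\mathbb R$. In every irreducible GFNN, the maps of all the nodes, together with $\mathbf 1$, are linearly independent. In particular, $\sigma$ satisfies the general and the layered null-net condition on every input set.*

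The null-net theorems then yield the following.

**Theorem 2.** *For $\sigma$ as in Theorem 1, two regular GFNNs with the same input set and output dimension realize the same map if and only if they are $\sigma$-isomorphic.*

We have $\Sigma_{a,b}\subset\mathcal P$ by [5, Lem. 9], so Theorem 2 contains the main identifiability result [5, Thm. 5]. It also covers

- all series $\sum_kc_k\tanh(t-x_k)$ with summable real coefficients and an arbitrary uniformly discrete set of real shifts,
- all rational functions of $e^t$ or $e^{it}$ and all elliptic functions, with poles of any order, provided they map $\mathbb R$ to $\mathbb R$, and
- all real Fourier series with coefficients $O(\exp(-|k|^{1+\varepsilon}))$, such as the sine and the periodized Gaussian $\sum_ke^{-(t-k)^2}$.

Constant functions are excluded throughout. The last family has no poles and violates the simple alignment condition of [5]. Examples (2) and (3) show that neither (P1) nor (P2) can be omitted, even for layered networks. We do not know whether (P3) can.

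### B. A Borel-type theorem

Let $\mathcal K$ be the set of functions that are holomorphic on $\mathbb C$ outside a closed countable set. If $g\in\mathcal K$ is non-constant and $F$ is meromorphic on $\mathbb C$, then $F\circ g\in\mathcal K$ [5, Lem. 6]. We derive Theorem 1 from the following statement, which does not refer to networks.

**Theorem 3.** *Let $N\ge1$, and let $g_1,\dots,g_N\in\mathcal K$ be non-constant functions such that $g_k'/g_j'$ is non-constant for $j\ne k$. Let each of $F_1,\dots,F_N$ be a non-constant finite sum of functions in $\mathcal P$ with real periods. Then $\sum_jF_j\circ g_j$ is not a rational function.*

For $F_j(w)=c_je^{iw}$ and entire $g_j$, this follows from Borel's classical theorem [11]. Identities between nested exponentials are understood through the work of Ax [12] and of Henson and Rubel [13]. These results rely on the functional or differential equation of the exponential, which has no counterpart for a general element of $\mathcal P$. Steinmetz's theorem [14] admits arbitrary outer functions, but only a single inner function.

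Following Fefferman [3], we argue near a singularity of the $g_j$. The proof splits into two cases.

If poles are present, periodicity arranges them in long, nearly straight rows. For the poles to cancel, each must lie on two rows. We show that the curvature of one $g_j$ relative to another leaves too few such coincidences. The counting is in the spirit of Jarník's bound for lattice points on convex curves [15] and uses the Kővári–Sós–Turán theorem [16].

If there are no poles, we expand the $F_j$ in Fourier series. The number of relevant terms grows as we approach the singularity, which obstructs the usual Wronskian proof of Borel's theorem. However, the region where all terms lie below a given level is locally a curvilinear polygon with at most $2N$ sides. Along a long side, every term is either negligible or close to a pure oscillation. A band-pass filter then isolates boundedly many terms, and Wronskians do apply to these.

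### C. Organization of the remainder of the paper

Section III deduces Theorem 1 from Theorem 3. Section IV prepares the local analysis. Sections V and VI treat the two cases just described, and Section VI ends with the proof of Theorem 3. Auxiliary results are proved in the Appendix.

## III. From Theorem 3 to the null-net condition

*Proof of Theorem 1.* Suppose first that there is a single input $t$. We show by induction on the depth that the node maps extend to elements of $\mathcal K$ and are linearly independent together with $\mathbf 1$. As they are real on $\mathbb R$, independence over $\mathbb R$ and over $\mathbb C$ are equivalent. The case of depth $0$ is clear.

For the induction step, partition the non-input nodes into maximal parallel sets $U_1,\dots,U_N$. For $u\in U_j$, we have $\langle u\rangle=\sigma(\beta_u\psi_j+\theta_u)$, where $\psi_j=\sum_v\kappa_{jv}\langle v\rangle$ involves only nodes below the top level. The vectors $(\kappa_{jv})_v$, extended by zeros, are nonzero and pairwise non-proportional. By the induction hypothesis, the $\psi_j$ are therefore non-constant elements of $\mathcal K$, and $\psi_k'/\psi_j'$ is non-constant for $j\neq k$. In particular, all node maps lie in $\mathcal K$.

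Suppose that $c_0+c_1t+\sum_u\lambda_u\langle u\rangle=0$, the sum being over the non-input nodes. Let $b$ be a period of $\sigma$, and set
$$g_j=\psi_j/b,\qquad F_j(w)=\sum_{u\in U_j}\lambda_u\,\sigma(\beta_ubw+\theta_u).$$
The summands of $F_j$ lie in $\mathcal P$ and have the real periods $1/\beta_u$. As $\sum_jF_j\circ g_j$ is affine, Theorem 3 shows that every $F_j$ is constant. Irreducibility gives $\lambda_u=0$ for all $u$, and then $c_0=c_1=0$. This completes the induction.

Now let the inputs be $v_1,\dots,v_d$. The functions $\mathbf 1,\sigma(t),\sigma(2t),\dots,\sigma(dt)$ are linearly independent. Indeed, $\sigma$ is not a polynomial, so if $\sum_k\alpha_k\sigma(kt)$ is constant, then its Taylor series gives $\sum_k\alpha_kk^l=0$ for infinitely many $l$. This forces all $\alpha_k$ to vanish.

Adjoin a new input $t$, and turn $v_k$ into a node realizing $\sigma(kt)$. A parallel set in the new network either consists of former inputs or is a parallel set of the old network. The new network is therefore irreducible. A linear relation in the old network would persist in the new one, which has a single input, and so there is none.

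Finally, a regular GFNN with zero output can have no output nodes by linear independence, and hence has no non-input nodes. ∎

The extra layer used here takes the place of the input anchoring procedure of [4], [5].

## IV. Growth near an isolated singularity

Let $\mathcal H$ be the set of functions that are holomorphic and $2\pi i$-periodic on some right half-plane. Boundedness in $\mathcal H$ refers to $\operatorname{Re}z\to\infty$. By Laurent expansion, every $g\in\mathcal H$ satisfies
$$g(z)=G(e^z)+O(1),\qquad G\text{ entire}.\tag{4}$$

Consider finitely many non-constant functions in $\mathcal K$. The set of points of the Riemann sphere to which at least one of them does not extend holomorphically is compact and countable. It is nonempty by Liouville's theorem, and so it has an isolated point $t_0$. The substitution $t=t_0+e^{-z}$, or $t=e^z$ if $t_0=\infty$, turns the functions into elements of $\mathcal H$ that are not all bounded. We call this *transplanting* the functions. By the identity theorem, it affects neither linear relations nor the constancy of quotients of derivatives.

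Now let $g_1,\dots,g_N\in\mathcal H$ be not all bounded, and set
$$M(x)=\max_j\max_{\operatorname{Re}z=x}|g_j(z)|.$$
For large $x$, this function is increasing and $M(x)\ge ce^x$. The next lemma collects standard facts.

**Lemma 1.** *After renumbering the $g_j$, there are points $\zeta_n$ with $x_n=\operatorname{Re}\zeta_n\to\infty$ such that, writing*
$$M=M(x_n),\qquad L=\log M,\qquad\delta=L^{-2},$$
*we have*

*(i) $M(x_n+5\delta)\le2M$, and*

*(ii) $|g_1(\zeta_n)|/M\to1$ and $g_1(\zeta_n+s/\nu)/g_1(\zeta_n)\to e^s$ locally uniformly in $s\in\mathbb C$, for suitable $\nu=\nu_n\in[1,L^2]$.*

*In particular, on the line $\operatorname{Re}z=x_n$, the function $\operatorname{Im}g_1$ takes values above $M/2$ and below $-M/2$.*

From now on, quantities may depend on $n$, and assertions are made for large $n$. We pass to subsequences without changing notation. The letters $C$ and $c$ denote positive constants that are independent of $n$ and may change from line to line.

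A *differential polynomial* is a fixed polynomial in the $g_j$ and their derivatives. By Cauchy's estimates, it is bounded by $M^C$ for $x_n-2\le\operatorname{Re}z\le x_n+4\delta$. Near suitable vertical lines, it is also almost constant.

**Lemma 2.** *Let $\mathcal D$ be a finite set of differential polynomials, none identically zero, and let $I\subset[x_n-1,x_n+\delta]$ be an interval of length at least $\delta$. There are $x\in I$ and $\rho\in[L^{-C},\delta]$ such that*
$$\big|\log|D(z)|\big|\le L^C\qquad\text{and}\qquad D(z')=(1+o(1))D(z),$$
*uniformly for $D\in\mathcal D$, $\operatorname{Re}z=x$, and $|z'-z|\le\rho$.*

We call $\operatorname{Re}z=x$ a *tame line* for $\mathcal D$, and write $\mathbb D(z,r)$ for the closed disk of radius $r$ about $z$. If $g'=(1+o(1))\lambda$ on a disk, where $\lambda\ne0$, then $g(z)-g(z')=(1+o(1))\lambda(z-z')$ there. In particular, $g$ is injective on the disk. We say in this case that $g$ is *nearly affine*. Finally, we set
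$$W_{jk}=g_j'g_k''-g_j''g_k'.$$

## V. Non-cancellation of poles

**Proposition 1.** *Let $g_1,\dots,g_N\in\mathcal H$ be unbounded. Suppose that, for $j\ne k$, the quotient $g_k'/g_j'$ is either non-constant or an irrational real number. Let $P_1,\dots,P_N\subset\mathbb C$ be nonempty sets with $P_j+1=P_j$ and with boundedly many points per unit disk. Then there are points of arbitrarily large real part that belong to exactly one of the sets $Z_j=g_j^{-1}(P_j)$.*

*Proof.* Assume the contrary. We first locate a point at which to rescale.

Apply Lemma 1, and take a tame line for the $g_j'$ and the nonzero $W_{jk}$, with $I=[x_n-1/\nu,x_n]$. Fix $w_0\in P_1$. By Lemma 1(ii), this line contains a point $z_0$ with $\operatorname{Im}g_1(z_0)=\operatorname{Im}w_0$ and $|g_1'(z_0)|\ge cM$. As $g_1$ is nearly affine on $\mathbb D(z_0,\rho)$ and $\rho M\to\infty$, the disk $\mathbb D(z_0,\rho/4)$ contains a point of $Z_1$.

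Call $|g_k'(z_0)|$ the *speed* of $k$. Starting from the point just found, move to a point of some $Z_k$ of strictly greater speed whenever there is one within distance $\rho/(4N)$. After fewer than $N$ moves, we reach a point $z_*\in Z_j\cap\mathbb D(z_0,\rho/2)$ such that $\mathbb D(z_*,\rho/(4N))$ meets no $Z_k$ of greater speed than $j$. We work in this disk and discard the indices of greater speed.

Use $s=g_j(z)-g_j(z_*)$ as a coordinate. It ranges over a region containing disks about $0$ with radii tending to infinity. Write $h_k(s)=g_k(z)$. Along a subsequence, $h_k'\to\lambda_k$ uniformly, where $|\lambda_k|\le1$ and $\lambda_j=1$.

Fix a large $R$. Until the end of the proof, constants are independent of $R$, and $n$ is large in terms of $R$. If $\lambda_k=0$, then $h_k$ maps $\{|s|\le8R\}$ injectively into a set of diameter $o(1)$, so this disk contains at most $C$ points of $Z_k$. If $\lambda_k\ne0$, we call the preimage under $h_k$ of a coset $w+\mathbb Z\subset P_k$ a *$k$-row*. For $R\le r\le8R$, let $E(r)$ be the number of rows meeting $\{|s|\le r\}$, summed over $k$. The assumption on the $P_k$ gives
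$$1\le E(r)\le Cr.\tag{5}$$

*Claim: If $k\ne l$, $\lambda_k\lambda_l\ne0$, and $R\le r\le 8R$, then $Z_k\cap Z_l$ has at most $C\sqrt r\,E(r)$ points in $\{|s|\le r\}$.*

*Proof of Claim.* We only consider points in $\{|s|\le r\}$, and describe them by $w=h_k(s)$. Let $H=h_l\circ h_k^{-1}$ and $\lambda=\lambda_l/\lambda_k$. For integers $m=O(R)$,
$$\Delta_m(w):=H(w+m)-H(w)=\lambda m+o(1).$$
If $H$ is not affine, then $H''=W_{kl}/(g_k')^3$ equals a nonzero number $\epsilon=\epsilon_n$ up to a factor $1+o(1)$. Hence $\Delta_m'=(1+o(1))m\epsilon$, and $\Delta_m$ is injective for $m\ne0$.

*The case $\lambda\in\mathbb R$.* Along a $k$-row, $\operatorname{Im}H$ varies by $o(1)$, so the row meets at most $C$ of the $l$-rows. It suffices to show that a $k$-row and an $l$-row share $O(\sqrt r)$ points.

If $H$ is affine, its slope is irrational, and they share at most one point. Otherwise, suppose that $w_1,w_1+m,w_2,w_2+m$ are common points, with $m\ne0$. Then $\Delta_m(w_1)$ and $\Delta_m(w_2)$ are integers that differ by $o(1)$. They are thus equal, and $w_1=w_2$. The nonzero differences of common points are therefore distinct integers of size $O(r)$, which gives the desired bound.

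*The case $\lambda\notin\mathbb R$.* Here $H$ is not affine, and $\Delta_m$ is not real for $m\neq0$. A $k$-row and an $l$-row thus share at most one point. Consider the bipartite graph whose vertices are the $k$-rows and the $l$-rows, and whose edges are their common points.

A cycle of length four would give points $w_1,w_1+m,w_2,w_2+m'$, with $w_1\ne w_2$ and nonzero integers $m,m'$, such that
$$H(w_2)-H(w_1)\in\mathbb Z,\qquad H(w_2+m')-H(w_1+m)\in\mathbb Z.$$
Then $\Delta_{m'}(w_2)-\Delta_m(w_1)=\lambda(m'-m)+o(1)$ is an integer. This forces $m=m'$ and $\Delta_m(w_2)=\Delta_m(w_1)$, contradicting injectivity.

A graph on $E$ vertices without four-cycles has $O(E^{3/2})$ edges [16]. Together with (5), this proves the Claim.

Now let $R\le r\le4R$. Every row counted by $E(r)$ has at least $cr$ points in $\{|s|\le2r\}$, and a point lies on at most $N$ rows. By our assumption, all but $C$ of these points lie in one of the intersections considered in the Claim. Therefore,
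$$c\,r\,E(r)\le C+C\sqrt r\,E(2r),$$
and so $E(2r)\ge c\sqrt R\,E(r)$. Using this for $r=R,2R,4R$ gives $E(8R)\ge cR^{3/2}$, which contradicts (5) for large $R$. ∎

## VI. Periodic entire functions and the proof of Theorem 3

### A. Sums of boundedly many exponentials

When a function $F_j$ involves incommensurable periods, its frequencies can be arbitrarily close to each other. A combination of two such exponentials resembles $we^{i\mu w}$. We therefore need a version of Borel's theorem with polynomial coefficients at high frequencies.

**Lemma 3.** *Let $g_1,\dots,g_N$ be as in Theorem 3, and let $m\in\mathbb N$. There is a $\mu_0>0$ such that the functions*
$$g_j^{\,l}e^{i\mu g_j},\qquad 1\le j\le N,\quad\mu\in\mathbb R\setminus\{0\},\quad0\le l<m,\quad\text{with }l=0\text{ if }|\mu|<\mu_0,$$
*are linearly independent.*

To state a quantitative form, transplant the $g_j$, apply Lemma 1, and fix $m,p,N_1\in\mathbb N$.

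**Definition 5** (Packets). A *packet* $\tau$ consists of an index $j_\tau$ and a linear combination $f_\tau$ of $m_\tau\le m$ exponentials $e^{i\mu w}$ with real frequencies $\mu$. A family of packets is *admissible* if

- (A1) all frequencies satisfy $1/M\le|\mu|\le M^p$,
- (A2) frequencies of different packets with the same index differ by at least $1/M$, and
- (A3) all frequencies of packets with $m_\tau\ge2$ satisfy $|\mu|\ge\mu_0$.

**Lemma 4.** *There is a finite set $\mathcal W$ of nonzero differential polynomials with the following property. Let $\mathcal T$ be a nonempty admissible family of at most $N_1$ packets, and let $S=\sum_{\tau\in\mathcal T}f_\tau\circ g_{j_\tau}$. Then, for $|\operatorname{Re}z-x_n|\le2\delta$,*
$$\min_{W\in\mathcal W}|W(z)|\cdot\max_{\tau\in\mathcal T,\ l<m_\tau}\big|f_\tau^{(l)}(g_{j_\tau}(z))\big|\le M^C\max_{0\le l\le C}|S^{(l)}(z)|.$$

The reduction to boundedly many packets will be achieved by the following filter.

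**Lemma 5.** *Let $a,K,\Omega>0$ and $\xi\in\mathbb R$ satisfy $\big||\xi|-\Omega\big|\ge2K^2/a$, and set*
$$k(s)=e^{-K^2s^2/a^2}\,\frac{\sin\Omega s}{\pi s}.$$
*If $B$ is holomorphic near $\mathbb D(0,a)$, then*
$$\Big|\int_{-a}^aB(s)e^{i\xi s}k(s)\,ds-\mathbb 1_{\{|\xi|<\Omega\}}B(0)\Big|\le e^{-K^2}\max_{|s|=a}|B(s)|.$$

### B. Non-cancellation of growth

**Proposition 2.** *Let $g_1,\dots,g_N$ be as in Theorem 3, transplanted to a point at which all of them are unbounded. Let each $F_j$ be a non-constant finite sum of entire functions of finite order with real periods. Then there is no $C$ such that $\sum_jF_j(g_j(z))=O(e^{C\operatorname{Re}z})$ as $\operatorname{Re}z\to\infty$.*

*Proof.* Suppose that such a bound holds, and apply Lemma 1. After subtracting constants, Fourier expansion gives
$$F_j(w)=\sum_{\mu\in\Xi_j}c_{j,\mu}e^{i\mu w},\qquad c_{j,\mu}\neq0.$$
Here, for some $m$, each $\Xi_j$ is a nonempty subset of a union of $m$ sets of the form $\beta\mathbb Z\setminus\{0\}$. In particular, $|\mu|\ge c$. By finite order and a shift of contour in the Fourier integrals, there is a $p\in\mathbb N$ such that
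$$|c_{j,\mu}|\le C\exp(y^p-|\mu|y),\qquad\text{for all }y\ge1.\tag{6}$$
Let $N_1$ be $N$ times the largest number of points of any $\Xi_j$ in a closed interval of length $4$, and set
$$K=M^{1/(8p)}.$$

*Decomposition into packets.* By (6) with $y=3M$, the frequencies $|\mu|>M^p$ contribute $O(1)$ to $F_j(w)$ for $|w|\le2M$. We discard them, and split the remaining frequencies of each $F_j$ into packets at all gaps of length at least $1/M$.

A packet has at most $m$ frequencies, as it would otherwise contain two elements of the same $\beta\mathbb Z$ within distance $m/M$. Every fixed frequency eventually forms a packet on its own. We thus obtain an admissible family of $O(M^p)$ packets. With $U_\tau=f_\tau\circ g_{j_\tau}$, we have
$$\sum_\tau U_\tau(z)=O(M^C),\qquad|\operatorname{Re}z-x_n|\le2\delta.\tag{7}$$

Choose a frequency $\mu_\tau$ in each packet, write $f_\tau(w)=e^{i\mu_\tau w}\varphi_\tau(w)$, and define
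$$A_\tau=\max_{|w|\le2M}|\varphi_\tau(w)|,\qquad u_\tau=\log A_\tau-\mu_\tau\operatorname{Im}g_{j_\tau},\qquad v=\max_\tau u_\tau.$$
The function $\varphi_\tau(M\,\cdot)$ solves a monic linear differential equation of order $m_\tau$ with bounded constant coefficients. Its maximum on $\mathbb D(0,2)$ is hence at most $C$ times the norm of its initial data at any point of that disk. It follows that, in the strip appearing in (7),
$$|U_\tau|\le e^{u_\tau}\le M^C\max_{l<m_\tau}\big|f_\tau^{(l)}\circ g_{j_\tau}\big|.\tag{8}$$

Take a tame line $\operatorname{Re}z=x\in[x_n,x_n+\delta]$ for the $g_j'$, the $W_{jk}$ with $j\ne k$, and the set $\mathcal W$ of Lemma 4. Let $T=v(z_1)$ be the maximum of $v$ on this line, and write $\mathbb D_1=\mathbb D(z_1,\rho)$.

For a fixed $\mu\in\Xi_1$, the function $\log|c_{1,\mu}|-\mu\operatorname{Im}g_1$ is one of the $u_\tau$. It exceeds $cM$ somewhere on $\operatorname{Re}z=x_n$, by Lemma 1. The maximum principle, applied between a fixed vertical line and the tame line, yields
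$$T\ge cM.\tag{9}$$

Call a packet *slow* if $|g_{j_\tau}'(z_1)|<K^3$.

*Claim 1: Every slow packet satisfies $u_\tau\le T-K$ on $\mathbb D_1$.*

*Proof of Claim 1.* By (6) with $y=K^4$, we have $\log A_\tau\le C+\sqrt M-|\mu_\tau|K^4$. So, by (9), the number $b=(T-\log A_\tau)/|\mu_\tau|$ is at least $K^4$. The function
$$d=(T-u_\tau)/|\mu_\tau|=b\pm\operatorname{Im}g_{j_\tau}$$
is nonnegative on the tame line. With $G$ associated to $g_{j_\tau}$ as in (4), the harmonic function $b+C\pm\operatorname{Im}G$ is therefore nonnegative on $\mathbb D(0,e^x)$. Its value at $0$ is at least $K^4-C$. Harnack's inequality gives $d(z_1-\rho)\ge\rho K^4/3$.

As $\tau$ is slow, $d$ varies by at most $4\rho K^3$ on $\mathbb D_1$. Hence $d\ge\rho K^4/4$ there, and the claim follows from $|\mu_\tau|\ge c$ and $\rho\ge L^{-C}$.

We next find a long side of a sublevel set of $v$.

*Claim 2: There are a level $T_*>T$, a packet $\tau_0$ with index $j$, a point $z_*$, and an $a\in[L^{-C},1]$ with the following properties. The equation*
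$$g_j(z(s))=g_j(z_*)+|g_j'(z_*)|\,s$$
*defines a holomorphic map $z:\mathbb D(0,4a)\to\mathbb D_1$ with $z(0)=z_*$, and*

*(i) $v(z(s))=u_{\tau_0}(z(s))=T_*$ for $s\in[-4a,4a]$, and*

*(ii) for $k\ne j$, the functions $h_k=g_k\circ z$ satisfy, on $\mathbb D(0,4a)$,*
$$\frac12\le\frac{\operatorname{Im}h_k'}{\operatorname{Im}h_k'(0)}\le2,\qquad|h_k''|\le L^C|\operatorname{Im}h_k'(0)|.$$

*Proof of Claim 2.* The $g_j$ are nearly affine on $\mathbb D_1$. So are the quotients $q_{jk}=g_k'/g_j'$ for $j\ne k$, since $q_{jk}'=W_{jk}/(g_j')^2$. Considering a packet with $u_\tau(z_1)=T$, we find a disk of radius $\rho/8$ in $\mathbb D_1$ on which $v>T$.

For fixed $\eta>0$, each of the sets
$$\{z\in\mathbb D_1:|\operatorname{Im}q_{jk}(z)|\le\eta\rho|q_{jk}'(z_1)|\}$$
lies in a strip of width $3\eta\rho$. If $\eta$ is small in terms of $N$, the concentric disk of radius $\rho/16$ contains a point $z_2$ outside all these sets. On $\mathbb D_2=\mathbb D(z_2,\eta\rho/4)$, we then have, for all $j\ne k$,
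$$v>T,\qquad\frac23\le\frac{\operatorname{Im}q_{jk}}{\operatorname{Im}q_{jk}(z_2)}\le\frac43,\qquad|q_{jk}'|\le L^C|\operatorname{Im}q_{jk}|.\tag{10}$$

The level sets of $v$ have area zero. We can thus choose $T_*>T$ so that $\{v<T_*\}$ and $\{v>T_*\}$ each occupy half of the area of $\mathbb D_3=\mathbb D(z_2,\eta\rho/8)$. By the relative isoperimetric inequality in a disk, the set $\{v=T_*\}\cap\mathbb D_3$ has length at least $c\rho$.

Now $v=\max_j\Phi_j(\operatorname{Im}g_j)$, where
$$\Phi_j(y)=\max_{\tau:\,j_\tau=j}(\log A_\tau-\mu_\tau y).$$
Each $\Phi_j$ is convex and piecewise linear with nonzero slopes, so it takes the value $T_*$ at most twice. Hence $\{v=T_*\}$ is covered by at most $2N$ curves $\{\operatorname{Im}g_j=y\}$ with $\Phi_j(y)=T_*$. One of these curves contains two points of $\{v=T_*\}\cap\mathbb D_3$ at distance at least $c\rho$. Since $g_j$ is nearly affine, they are joined by an arc of the curve within $\mathbb D(z_2,3\eta\rho/16)$.

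Along this arc, $d\operatorname{Im}g_k=\operatorname{Im}q_{jk}\;d\operatorname{Re}g_j$ for $k\ne j$. By (10), every $u_\tau$ is therefore monotone on the arc, and so $v\le T_*$ on it. As $\Phi_j(y)=T_*$, some packet $\tau_0$ with index $j$ has $u_{\tau_0}=T_*$ on the whole arc.

Let $z_*$ be the midpoint of the arc, and let $a=c\rho$ with $c$ small enough that $z(s)\in\mathbb D_2$ for $|s|\le4a$ and (i) holds. We have $|z'|=1+o(1)$ and $h_k'=|g_j'(z_*)|\,q_{jk}\circ z$, so (ii) follows from (10). This proves Claim 2.

The function $h_j=g_j\circ z$ is affine with real slope, so the bound on $h_k''$ in (ii) also holds for $k=j$.

*Claim 3: There is a family $\mathcal T\ni\tau_0$ of at most $N_1$ packets such that $S=\sum_{\tau\in\mathcal T}U_\tau$ satisfies $|S(z(s))|\le M^Ce^{T_*-aK}$ for $s\in[-a,a]$.*

*Proof of Claim 3.* Call a packet *steep* if $|\mu_\tau\operatorname{Im}h_{j_\tau}'(0)|\ge K$. For such a packet, $u_\tau\circ z$ is at most $T_*$ on $[-4a,4a]$, and its derivative there has constant sign and modulus at least $K/2$. Thus $u_\tau\circ z\le T_*-aK$ on $[-2a,2a]$. The same bound holds for slow packets by Claim 1.

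Let $\mathcal F$ consist of the packets that are neither steep nor slow. Then $\tau_0\in\mathcal F$, and (7)–(9) give
$$\Big|\sum_{\tau\in\mathcal F}U_\tau(z(s))\Big|\le M^Ce^{T_*-aK},\qquad s\in[-2a,2a].\tag{11}$$
For $\tau\in\mathcal F$, set $\xi_\tau=\mu_\tau\operatorname{Re}h_{j_\tau}'(0)$. Taylor's formula and Claim 2(ii) show that
$$\big|\mu_\tau\big(h_{j_\tau}(s)-h_{j_\tau}(0)\big)-\xi_\tau s\big|\le KL^C,\qquad|s|\le4a.$$
Consequently,
$$U_\tau(z(s))=e^{i\xi_\tau s}B_\tau(s),\qquad\text{where }|B_\tau|\le e^{T_*+KL^C}\text{ on }\mathbb D(0,4a).\tag{12}$$

For $\tau\in\mathcal F$, we also have $|h_{j_\tau}'(0)|\ge(1-o(1))K^3$ and $|\operatorname{Im}h_{j_\tau}'(0)|\le CK$, whence $|\operatorname{Re}h_{j_\tau}'(0)|\ge K^3/2$. For a given index $j_\tau$, the condition $|\xi_\tau-\xi_{\tau_0}|\le K^3$ thus confines $\mu_\tau$ to an interval of length $4$. At most $N_1$ packets in $\mathcal F$ satisfy this condition.

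We can therefore choose $\Omega\in(0,K^3)$ at distance at least $K^3/(2N_1+2)$ from all the numbers $|\xi_\tau-\xi_{\tau_0}|$, $\tau\in\mathcal F$. This distance exceeds $2K^2/a$. Let
$$\mathcal T=\{\tau\in\mathcal F:|\xi_\tau-\xi_{\tau_0}|<\Omega\}.$$
For $s_0\in[-a,a]$, we apply Lemma 5 to each packet and use (12) to obtain
$$\int_{-a}^a\sum_{\tau\in\mathcal F}U_\tau(z(s_0+s))\,e^{-i\xi_{\tau_0}s}k(s)\,ds=S(z(s_0))+O\big(M^pe^{T_*+KL^C-K^2}\big).$$
As $|k|\le K^3$ on $\mathbb R$, the left-hand side is bounded by $M^Ce^{T_*-aK}$, owing to (11). This proves Claim 3.

To conclude, let $r=M^{-p-2}$. The gradients of the $u_\tau$ are $O(M^{p+1}/\delta)$ on $\mathbb D_1$, so $|S\circ z|\le Ce^{T_*}$ on $\mathbb D(0,r)$. By Claim 3 and the two-constants theorem in the upper and lower half-disks,
$$|S\circ z|\le M^Ce^{T_*-caK}\qquad\text{on }\mathbb D(0,r/2).$$
Cauchy's estimates give a bound of the same form for each derivative of $S$ of fixed order at $z_*$. We now apply Lemma 4 at $z_*$, bounding the first factor from below by Lemma 2 and the second by (8) for $\tau_0$. This yields
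$$e^{-L^C}e^{T_*}\le M^Ce^{T_*-caK}.$$
Hence $K\le L^C$, which is false for large $n$, since $K=M^{1/(8p)}$ and $L=\log M$. ∎

### C. Proof of Theorem 3

Suppose that $\sum_jF_j\circ g_j$ is rational, and transplant the $g_j$ to a point $t_0$. If $g_j$ is bounded, then $F_j\circ g_j$ is meromorphic at $t_0$. Dropping these terms leaves a nonempty sum that is meromorphic at $t_0$ and in which all $g_j$ are unbounded.

By merging summands with commensurable periods, write each remaining $F_j$ as
$$F_j(w)=\sum_lf_{jl}(\beta_{jl}w).$$
Here the $f_{jl}\in\mathcal P$ have period $1$, and, for fixed $j$, the numbers $\beta_{jl}>0$ have pairwise irrational ratios.

If some of the $f_{jl}$ have poles, apply Proposition 1 to their pole sets and the corresponding functions $\beta_{jl}g_j$. We obtain points accumulating at $t_0$, each of which is a pole of exactly one summand, and hence of the sum. This is impossible for a function meromorphic at $t_0$.

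All $f_{jl}$ are therefore entire. Being meromorphic at $t_0$, the sum is $O(e^{C\operatorname{Re}z})$, which contradicts Proposition 2. ∎

## Appendix: proofs of auxiliary results

### A. Proofs of auxiliary results in Section IV

*Proof of Lemma 1.* The large $x$ at which (i) fails can be covered successively by intervals $[y,y+5(\log M(y))^{-2}]$, across each of which $M$ at least doubles. The $k$-th interval has length $O(k^{-2})$, so these $x$ form a set of finite measure. This is Borel's growth lemma.

For (ii), we use the Wiman–Valiron theorem [17]. Let $G$ be a transcendental entire function with central index $\nu(r)$, and let $t_r$ maximize $|G|$ on $|t|=r$. As $r\to\infty$ outside a set of finite logarithmic measure, we have $\nu(r)\le(\log|G(t_r)|)^{3/2}$ and
$$G(t_re^{s/\nu(r)})/G(t_r)\to e^s$$
locally uniformly. The same is immediate for a non-constant polynomial, with $\nu$ its degree.

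Apply this, through (4), to each unbounded $g_j$. Choose $x_n\to\infty$ outside all the exceptional sets, and pass to a subsequence along which the same $g_j$ attains $M(x_n)$. ∎

*Proof of Lemma 2.* In the variable $t=e^z$, each $D\in\mathcal D$ is holomorphic for large $|t|$. Divide it by an entire function with the same zeros in that region. After removing a power of $t$, the quotient has a logarithm, which we expand in a Laurent series. This gives
$$D=t^k\phi(t)G(t),$$
where $k\in\mathbb Z$, $\phi$ is holomorphic and nonzero at $\infty$, and $G$ is entire with $G(0)\ne0$.

Since $e^{x_n}\le CM$, we have $|G|\le M^C$ for $|t|\le e^{x_n+4\delta}$. By Jensen's formula, $G$ has at most $CL/\delta$ zeros $t_i$ in $|t|<e^{x_n+3\delta}$. Write $G=BH$, where $B$ is the Blaschke product of these zeros for this disk. Then $H$ has no zeros in the disk, $|H|\le M^C$, and $|H(0)|\ge|G(0)|$. Harnack's inequality for $\log(M^C/|H|)$ gives
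$$\big|\log|H|\big|+|tH'/H|\le L^C,\qquad|t|\le e^{x_n+2\delta}.$$

Choose $x\in I$ at distance at least $d$ from all the numbers $\log|t_i|$, for all $D\in\mathcal D$, where $L^{-C}\le d\le\delta$. For $|\operatorname{Re}z-x|\le d/2$, every Blaschke factor has modulus between $cd$ and $1$, and logarithmic derivative $O(1/d)$ with respect to $z$. Hence $\big|\log|D|\big|+|D'/D|\le L^C$ in this strip. It remains to take $\rho$ to be a sufficiently large negative power of $L$. ∎

### B. Proofs of auxiliary results in Section VI

*Proof of Lemma 3.* We start with the classical Wronskian argument. Let $\sum_ac_ap_ae^{ih_a}=0$ be a minimal linear dependency, where the $p_a\ne0$ and the $h_a$ are differential polynomials in a family to which Lemma 1 has been applied.

The Wronskians obtained by omitting the $a$-th or the $b$-th term are nonzero and proportional. Therefore $e^{i(h_a-h_b)}$ is a quotient of two nonzero differential polynomials. Lemma 2 with $I=[x_n,x_n+\delta]$ and the maximum principle give
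$$|\operatorname{Im}(h_a-h_b)|\le L^C\qquad\text{on }\operatorname{Re}z=x_n.\tag{13}$$

Consider first a minimal dependency among the functions $e^{i\mu g_j}$. Its exponents $h_0,h_1,\dots$ have non-constant differences. Divide by $e^{ih_0}$, and transplant the family $\{h_a-h_0\}_{a\ge1}$. For this family, (13) contradicts the last assertion of Lemma 1. The functions with $l=0$ are thus linearly independent.

Next, for every nonempty $J\subset\{1,\dots,N\}$, transplant $\{g_j\}_{j\in J}$ and apply Lemma 1. Choose points $b_n$ on $\operatorname{Re}z=x_n$ at which one of these functions has imaginary part at least $M/2$. Along a subsequence, the limits
$$\gamma_j=\lim_{n\to\infty}\operatorname{Im}g_j(b_n)/M,\qquad j\in J,$$
exist and are not all zero. Fix these numbers once for each $J$.

Take any minimal dependency among the functions $g_j^le^{i\mu g_j}$, with $\mu\ne0$ and $l<m$, and let $J$ be the set of indices occurring in it. By (13), the product $\mu\gamma_j$ has the same value $\xi$ for all its terms, and $\xi\neq0$. Hence no $\gamma_j$ vanishes, and, with $H_j=g_j/\gamma_j$, the functions
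$$H_j^{\,l}e^{i\xi H_j},\qquad j\in J,\quad l<m,\tag{14}$$
are linearly dependent.

Fix a point $t_1$ at which the numbers $H_j'(t_1)$ are distinct and nonzero, and put $X_j(s)=\xi\big(H_j(t_1+s/\xi)-H_j(t_1)\big)$. In the variable $s$, the functions (14) span the same space as the functions $X_j^le^{iX_j}$. As $|\xi|\to\infty$, the latter converge locally uniformly to the linearly independent functions $(H_j'(t_1)s)^le^{iH_j'(t_1)s}$.

So (14) can be dependent only if $|\xi|$ is below a bound determined by $J$. There is thus a $\mu_0$ such that all frequencies in all minimal dependencies satisfy $|\mu|<\mu_0$. With this $\mu_0$, a minimal dependency among the functions in the lemma would have $l=0$ throughout, which we have excluded. ∎

*Proof of Lemma 4.* There are finitely many possible lists $(j_\tau,m_\tau)_{\tau\in\mathcal T}$, so we may fix one. Let $k=\sum_\tau m_\tau$, and collect the frequencies in $\boldsymbol\mu=(\mu_{\tau,l})\in\mathbb R^k$. We allow frequencies within a packet to coincide, and let $f_\tau$ be any solution of
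$$\prod_{l=1}^{m_\tau}\Big(\frac d{dw}-i\mu_{\tau,l}\Big)f_\tau=0.$$
Set $Y=(f_\tau^{(l)}\circ g_{j_\tau})_{\tau\in\mathcal T,\,l<m_\tau}$. By the chain rule and these differential equations,
$$Y'=\mathsf BY,\qquad(S,S',\dots,S^{(k-1)})^{\mathsf T}=\mathsf AY,$$
where the entries of $\mathsf A$ and $\mathsf B$ are polynomials in $\boldsymbol\mu$ and in the derivatives of the $g_j$. Write
$$\Delta=\det\mathsf A=\sum_{a=1}^qQ_a(\boldsymbol\mu)D_a(z),$$
with polynomials $Q_a$ and linearly independent differential polynomials $D_a$. The Wronskian $W$ of $D_1,\dots,D_q$ is not identically zero, and we include it in $\mathcal W$.

Let $\Gamma_M\subset\mathbb R^k$ be the compact set defined by (A1)–(A3). For $\boldsymbol\mu\in\Gamma_M$, the map $(f_\tau)_\tau\mapsto S$ is injective by Lemma 3. The images of a basis therefore have a nonzero Wronskian. This Wronskian has $\Delta$ as a factor, so $Q(\boldsymbol\mu)\ne0$, where $Q=(Q_1,\dots,Q_q)$.

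The function $M\mapsto1/\min_{\Gamma_M}|Q|$ is semialgebraic, and semialgebraic functions of one variable grow at most polynomially [18, Prop. 2.6.1]. Thus $|Q|\ge M^{-C}$ on $\Gamma_M$. Cramer's rule for the system $\Delta^{(l)}=\sum_aQ_aD_a^{(l)}$, $l<q$, now gives
$$|W(z)|\le M^C\max_{l<q}|\Delta^{(l)}(z)|.\tag{15}$$

Finally, differentiate the identity $\Delta Y=\operatorname{adj}(\mathsf A)(S,\dots,S^{(k-1)})^{\mathsf T}$. Since $Y'=\mathsf BY$ implies $|Y^{(l)}|\le M^C|Y|$, induction on $l$ shows that
$$|\Delta^{(l)}(z)|\,|Y(z)|\le M^C\max_{l'<k+l}|S^{(l')}(z)|,\qquad l<q.$$
Combining this with (15) proves the lemma. ∎

*Proof of Lemma 5.* For real $\lambda$ with $|\lambda|\ge2K^2/a$, let
$$I(\lambda)=\mathrm{p.v.}\int_{-a}^aB(s)\,e^{i\lambda s-K^2s^2/a^2}\,\frac{ds}{\pi is}.$$
Close the contour by the semicircle $|s|=a$ on which $\lambda\operatorname{Im}s\ge0$. There, with $y=|\operatorname{Im}s|\le a$, the exponential has modulus
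$$\exp\big(-K^2+2K^2y^2/a^2-|\lambda|y\big)\le e^{-K^2}.$$
By the residue theorem, $|I(\lambda)-\operatorname{sgn}(\lambda)B(0)|\le e^{-K^2}\max_{|s|=a}|B(s)|$. The integral in the lemma equals $\frac12\big(I(\xi+\Omega)-I(\xi-\Omega)\big)$, and the assertion follows. ∎
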